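# A short convergence proof for the extended supporting hyperplane algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa for the extended supporting hyperplane algorithm. The problem has a linear or convex objective function and linear constraints defining a compact set. Each nonlinear constraint function is $f^\circ$-pseudoconvex, or $f^\circ$-quasiconvex with nonzero subgradients used in the cuts. Subproblems and line searches are solved exactly. For a feasible problem with a Slater point and zero tolerance, the final iterate, or else every accumulation point of the iterates, is a global minimizer. With a positive tolerance the algorithm is finite, and the inner point need not be strictly feasible. The proof rests on one observation about the intersection of all generated half-spaces. It needs no estimate on the cuts, no gauge function and no convergence theorem for another method.

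**Keywords:** ESH; Nonsmooth MINLP; Generalized convexity; Clarke subdifferential; Line segment principle

## 1 Introduction

The extended supporting hyperplane (ESH) algorithm of Kronqvist, Lundell and Westerlund [9] solves convex mixed-integer nonlinear programming (MINLP) problems through a sequence of mixed-integer linear (MILP) relaxations. It descends from the method of Veinott [12], itself a variant of the cutting plane method of Cheney and Goldstein [4] and Kelley [8]. Eronen, Kronqvist, Westerlund, Mäkelä and Karmitsa [6] replaced gradients by Clarke subgradients. They proved convergence for $f^\circ$-pseudoconvex constraints and, under a nondegeneracy condition, for $f^\circ$-quasiconvex ones. Their theorem is the subject of this paper.

The difficult step is to show that an accumulation point of the MILP solutions is feasible. In [6] this is done by a chain of estimates for normalized subgradients. The shortest earlier route known to us is that of Serrano, Schwarz and Gleixner [11]. They identify ESH with Kelley's method applied to a gauge function and then invoke the convergence theorem for that method. Both routes ultimately bound the normal vectors of the cuts and compare the depth of a cut with the distance between two iterates.

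We show that these estimates can be omitted. The intersection of all generated half-spaces is a convex set. The inner point lies in its interior, an accumulation point of the MILP solutions belongs to it, and the line search points lie on its boundary. On the segment from the inner point to the accumulation point, only the far end can be a boundary point. Hence, along a subsequence, the line search points tend to the accumulation point, and this gives its feasibility.

The ingredients are classical. The fact about segments is the line segment principle [10, Theorem 6.1], whose usual one-line proof is included in our argument. The intersection of all relaxations is a familiar object in the study of cut closures [1, 3]. The passage from feasibility to optimality is the standard one from [4, 8]. Our contribution is to use the first two in place of the estimates, which we have not seen done for this algorithm.

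Section 2 collects the notions from nonsmooth analysis. Section 3 states the algorithm and proves the theorem. Section 4 discusses the assumptions and compares the proof with earlier ones.

## 2 Preliminaries

We write $[x,y]$ for the set of points $\lambda x+(1-\lambda)y$ with $0\le\lambda\le1$, and $(x,y)$ for those with $0<\lambda<1$.

**DEFINITION 2.1.** [5] For a locally Lipschitz continuous $g:\mathbb R^n\to\mathbb R$, the *Clarke directional derivative* and the *Clarke subdifferential* are

$$
g^\circ(x;d)=\limsup_{v\to x,\ t\downarrow0}\frac{g(v+td)-g(v)}{t},
\qquad
\partial g(x)=\{\xi\mid \xi^Td\le g^\circ(x;d)\text{ for all }d\in\mathbb R^n\}.
$$

**DEFINITION 2.2.** [2] A locally Lipschitz continuous $g:\mathbb R^n\to\mathbb R$ is called

- *$f^\circ$-quasiconvex* if $g(y)\le g(x)$ implies $g^\circ(x;y-x)\le0$;
- *$f^\circ$-pseudoconvex* if $g(y)<g(x)$ implies $g^\circ(x;y-x)<0$.

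We quote two textbook facts from [5, Sections 2.1 and 2.2]. First, $\partial g(x)$ is nonempty, so the algorithm can always choose a subgradient. Second, a convex $g:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and satisfies $g^\circ(x;y-x)\le g(y)-g(x)$, so it is $f^\circ$-pseudoconvex.

The next lemma is needed only for the pseudoconvex case. It is essentially the known fact that $f^\circ$-pseudoconvexity implies $f^\circ$-quasiconvexity [2], and we prove it for completeness.

**LEMMA 2.3.** *Let $g$ be $f^\circ$-pseudoconvex, $g(p)<g(x)$ and $\xi\in\partial g(x)$. Then $\xi\ne0$, and $\xi^T(y-x)\le0$ whenever $g(y)\le g(x)$.*

*Proof.* By the definitions,

$$
g(z)<g(x)\quad\text{implies}\quad \xi^T(z-x)<0. \tag{1}
$$

Taking $z=p$ gives $\xi\neq0$. Now let $g(y)\le g(x)$. It suffices to show that $g(z)<g(x)$ for all $z\in(p,y)$, since we may then let $z\to y$ in (1).

If this fails, $g$ attains its maximum over $[p,y]$ at some $w\in(p,y)$, and $g(w)\ge g(x)>g(p)$. Put $d=p-w$. For small $t>0$ the point $v=w-td$ lies in $[p,y]$, so

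$$
g^\circ(w;p-w)\ge\limsup_{t\downarrow0}\frac{g(w)-g(w-td)}{t}\ge0 .
$$

This contradicts $f^\circ$-pseudoconvexity. □

## 3 The ESH algorithm

We first describe the problem and the algorithm. We then prove convergence for a linear objective function and deduce the convex case.

### 3.1 The problem and the algorithm

Consider

$$
\min\ c^Tx\quad\text{s.t.}\quad g_m(x)\le0\ \ (m=1,\dots,M),\quad x\in L\cap Y. \tag{P}
$$

Here the $g_m:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous and $L$ is a compact polyhedron. The set $Y$ consists of the points whose coordinates in a given index set are integers. Thus $L\cap Y$ is compact and $F=\max_m g_m$ is continuous.

Fix a tolerance $\varepsilon_g\ge0$ and put $\tau=\varepsilon_g/2$. We assume that an *inner point* $p$ with $F(p)<\tau$ is available. For $\varepsilon_g=0$ this is provided by the Slater condition. For $\varepsilon_g>0$ any point with $F(p)\le0$ will do.

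**Algorithm 3.1** (ESH). Start with $k=1$.

1. Solve
$$
\min\ c^Tx\quad\text{s.t.}\quad x\in L\cap Y\cap H_1\cap\dots\cap H_{k-1}. \tag{MILP$_k$}
$$
Stop if this problem is infeasible. Otherwise let $y^k$ be a minimizer.
2. Stop if $F(y^k)\le\varepsilon_g$.
3. Find $\lambda_k\in[0,1]$ such that $x^k=\lambda_kp+(1-\lambda_k)y^k$ satisfies $F(x^k)=\tau$.
4. Choose an index $m$ with $g_m(x^k)=\tau$ and any $\xi_k\in\partial g_m(x^k)$. Put
$$
H_k=\{x\mid\xi_k^T(x-x^k)\le0\}.
$$
5. Increase $k$ by one and return to step 1.

The minimizer in step 1 exists by compactness. The number $\lambda_k$ exists by the intermediate value theorem, because $F(p)<\tau<F(y^k)$. This is Algorithm 3.1 of [6], where $p$ and $y^k$ are called $x_{\rm NLP}$ and $x^k_{\rm MILP}$. We have added the stop for an infeasible relaxation.

### 3.2 Generalized convex constraint functions

From now on, each $g_m$ is assumed to satisfy at least one of the following conditions:

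- **(a)** $g_m$ is $f^\circ$-pseudoconvex;
- **(b)** $g_m$ is $f^\circ$-quasiconvex, and the subgradients of $g_m$ chosen in step 4 are nonzero.

The last requirement holds in particular under the assumption of [6] that $0\notin\partial g_m(x)$ at the points where a cut is generated from $g_m$.

The proof has three parts. We check that the cuts are valid, show that accumulation points lie on the level $F=\tau$, and conclude optimality.

**LEMMA 3.1.** *Every generated cut satisfies $\xi_k\neq0$ and $\{x\mid F(x)\le\tau\}\subseteq H_k$.*

*Proof.* Let $m$ be the index chosen in step 4. If $F(x)\le\tau$, then $g_m(x)\le g_m(x^k)$. In case (b), $\xi_k\ne0$ by assumption, and $\xi_k^T(x-x^k)\le g_m^\circ(x^k;x-x^k)\le0$. In case (a), Lemma 2.3 applies because $g_m(p)<\tau=g_m(x^k)$. □

The next proof replaces all the estimates of the earlier arguments.

**THEOREM 3.2.** *If Algorithm 3.1 does not stop, then every accumulation point $\hat y$ of $(y^k)$ satisfies $F(\hat y)=\tau$.*

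*Proof.* Consider the convex set $K=\bigcap_{k\ge1}H_k$. It has three properties.

1. It contains the open neighbourhood $U=\{x\mid F(x)<\tau\}$ of $p$, by Lemma 3.1.
2. It contains $\hat y$, because each $H_k$ is closed and contains $y^j$ for all $j>k$.
3. No $x^k$ is an interior point of $K$, because $x^k+t\xi_k\notin H_k$ for $t>0$.

Choose a subsequence along which $y^k\to\hat y$ and $\lambda_k\to\lambda\in[0,1]$. Along it, $x^k\to\lambda p+(1-\lambda)\hat y$. If $\lambda>0$, then $\lambda U+(1-\lambda)\hat y$ is an open neighbourhood of this limit, and it lies in $K$ by properties 1 and 2. It therefore contains some $x^k$, contrary to property 3. Hence $\lambda=0$, so $x^k\to\hat y$ along the subsequence, and $F(\hat y)=\lim F(x^k)=\tau$. □

We now obtain the convergence theorem of [6]. It comprises Theorems 3.5 and 3.6 of that report and the statements on positive tolerances that follow them.

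**THEOREM 3.3.** *Let $L$ be a compact polyhedron, let $F(p)<\varepsilon_g/2$, and let each $g_m$ satisfy (a) or (b). Then Algorithm 3.1 has the following properties.*

*(i) If it stops in step 1, then (P) is infeasible. If it stops in step 2, then $y^k\in L\cap Y$, $F(y^k)\le\varepsilon_g$, and $c^Ty^k\le c^Tx$ for every feasible point $x$ of (P). In particular, $y^k$ is a global minimizer when $\varepsilon_g=0$.*

*(ii) If $\varepsilon_g>0$, it stops after finitely many iterations.*

*(iii) If $\varepsilon_g=0$ and it does not stop, then $(y^k)$ has an accumulation point, and every accumulation point is a global minimizer of (P).*

*Proof.* By Lemma 3.1 and $\tau\ge0$, every feasible point of (P) is feasible in every (MILP$_k$). Thus (P) is infeasible if some (MILP$_k$) is, and each iterate satisfies

$$
c^Ty^k\le c^Tx\quad\text{for every feasible point }x\text{ of (P)}. \tag{2}
$$

This proves (i).

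Suppose that the algorithm does not stop. The sequence $(y^k)$ lies in the compact set $L\cap Y$, so it has accumulation points, all in $L\cap Y$. Let $\hat y$ be one of them. Since $F(y^k)>\varepsilon_g$ for all $k$, Theorem 3.2 gives

$$
\varepsilon_g\le F(\hat y)=\varepsilon_g/2 .
$$

Hence $\varepsilon_g=0$, which proves (ii). Moreover $F(\hat y)=0$, so $\hat y$ is feasible. Passing to the limit in (2) shows that it is a global minimizer, which proves (iii). □

### 3.3 Convex objective functions

Let the objective of (P) be replaced by a convex function $f:\mathbb R^n\to\mathbb R$. Suppose that the problem is feasible, with optimal value $f^*$. As in [6], we use the epigraph form. Choose an interval $[a,b]\supseteq f(L)$ and consider

$$
\min\ \mu\quad\text{s.t.}\quad f(x)-\mu\le0,\quad g_m(x)\le0\ \ (m=1,\dots,M),\quad x\in L\cap Y,\quad\mu\in[a,b]. \tag{P$'$}
$$

**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3, apply Algorithm 3.1 to (P$'$) with an inner point $(p,\mu_0)$ such that $f(p)-\mu_0<\varepsilon_g/2$. Let $(y,\mu)$ be the final iterate or, if the algorithm does not stop, any accumulation point. Then*

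$$
y\in L\cap Y,\qquad F(y)\le\varepsilon_g,\qquad f(y)\le f^*+\varepsilon_g .
$$

*For $\varepsilon_g=0$ the point $y$ is thus a global minimizer, and for $\varepsilon_g>0$ the algorithm is finite.*

*Proof.* The function $f(x)-\mu$ is convex and therefore satisfies (a). Adding the variable $\mu$, on which $g_m$ does not depend, leaves the Clarke directional derivatives of $g_m$ unchanged and so preserves (a) and (b). The optimal value of (P$'$) is $f^*$. Theorem 3.3 now gives the finiteness statement, as well as $y\in L\cap Y$, $F(y)\le\varepsilon_g$ and $f(y)-\varepsilon_g\le\mu\le f^*$. □

## 4 Example and comparison

### 4.1 On the assumptions

The requirement of nonzero subgradients in (b) cannot be dropped. Minimize $-x$ over $L=[-1,1]$ subject to the $f^\circ$-quasiconvex constraint $x^3\le0$, with $\varepsilon_g=0$ and $p=-1$. Then $y^k=1$, $x^k=0$ and $\xi_k=0$ for all $k$, so the algorithm remains at an infeasible point. What fails is property 3 in the proof of Theorem 3.2.

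The strict inequality $F(p)<\tau$ gives property 1. An example in [6, Section 4.1] shows that the algorithm can fail when $\varepsilon_g=0$ and $F(p)=0$.

### 4.2 Comparison to earlier proofs

After establishing validity of the cuts, the proof in [6] proceeds through four results:

- a uniform inequality for subgradients at the inner point (Lemma 2.6);
- strict separation of the current iterate (Theorem 3.2);
- a limit formula for the normalized cut depths (Lemma 3.4);
- an upper bound for the line search parameters (Theorem 3.5).

For optimality it refers to [9]. Our Theorem 3.2 replaces all four results. It does not even require a prior proof that a cut removes the current iterate.

The proof in [11] introduces the gauge function of the constraint set. It shows that the cuts separate, that their rescaled normals are subgradients of the gauge, and that Kelley's method can generate them. The limiting argument is then supplied by the convergence theorem for Kelley's method with nondifferentiable convex functions.

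For a fair comparison, we strip that route of the gauge terminology and write out the limiting argument. Translate $p$ to the origin and choose a closed ball of radius $r>0$ about it inside $U$. Prove that $\xi_k^Tx^k\ge r\|\xi_k\|$, and rescale the cuts to $a_k^Tx\le1$ with $\|a_k\|\le1/r$. The Cauchy–Schwarz inequality then gives

$$
\frac{\lambda_k}{1-\lambda_k}=a_k^Ty^k-1\le a_k^T(y^k-y^j)\le\frac{\|y^k-y^j\|}{r}\qquad(j>k). \tag{3}
$$

Finally, pass to a convergent subsequence and use the continuity of $F$. The proof of Theorem 3.2 keeps this last step, but needs no radius, rescaling, bound on the normals or inequality (3).

As we recall them, the classical arguments in [12] and [7, Chapter II] also control the normal vectors, through continuity of gradients or boundedness of subgradients. We have not rechecked those two texts line by line. Our description of [11] follows its preprint version.

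## 5 Concluding remarks

We have proved the convergence theorem of [6] without additional assumptions, for both zero and positive tolerance. Generalized convexity is used only to show that the cuts are valid and nonzero. After that, convergence follows from the position of the inner point, the line search points and the accumulation point relative to one convex set.

The argument is qualitative and does not provide the information contained in (3). Like the theorem in [6], it concerns the algorithm with exact line searches.

## References

[1] Averkov, G.: On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526 (2011).

[2] Bagirov, A., Karmitsa, N., and Mäkelä, M. M.: *Introduction to Nonsmooth Optimization: Theory, Practice and Software.* Springer, Cham (2014).

[3] Bienstock, D., Chen, C., and Muñoz, G.: Outer-product-free sets for polynomial optimization and oracle-based cuts. arXiv:1610.04604 (2016).

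[4] Cheney, E. W., and Goldstein, A. A.: Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik* 1, 253–268 (1959).

[5] Clarke, F. H.: *Optimization and Nonsmooth Analysis.* Wiley, New York (1983).

[6] Eronen, V.-P., Kronqvist, J., Westerlund, T., Mäkelä, M. M., and Karmitsa, N.: Extended supporting hyperplane algorithm for generalized convex nonsmooth MINLP problems. TUCS Technical Report 1179 (2017). Our numbering refers to this report. See also, by the same authors: Method for solving generalized convex nonsmooth mixed-integer nonlinear programming problems. *Journal of Global Optimization* 69, 443–459 (2017).

[7] Horst, R., and Tuy, H.: *Global Optimization: Deterministic Approaches*, 3rd ed. Springer, Berlin (1996).

[8] Kelley, J. E., Jr.: The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics* 8, 703–712 (1960).

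[9] Kronqvist, J., Lundell, A., and Westerlund, T.: The extended supporting hyperplane algorithm for convex mixed-integer nonlinear programming. *Journal of Global Optimization* 64, 249–272 (2016).

[10] Rockafellar, R. T.: *Convex Analysis.* Princeton University Press, Princeton (1970).

[11] Serrano, F., Schwarz, R., and Gleixner, A.: On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. *Journal of Global Optimization* 78, 161–179 (2020). Preprint: arXiv:1905.08157.

[12] Veinott, A. F., Jr.: The supporting hyperplane method for unimodal programming. *Operations Research* 15, 147–152 (1967).
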